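\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Normal Approximation\\ of Singular Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xia proved a non-asymptotic normal approximation, with explicit bias corrections of every order, for the distance between the singular subspaces of a low-rank matrix and those of its Gaussian perturbation. We give a short proof in three steps. First, the series for the empirical projector comes from a single residue, as in Kato's theory. Second, the same integral controls the fluctuation. Third, the bias, which takes up most of the original proof, is obtained to all orders at once from one Gaussian integration by parts and one linear inequality. No moment calculation and no form of the Marchenko--Pastur law is needed.

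The theorem is recovered at full strength, with no condition on the eigen-gaps, the condition number or the aspect ratio. The error bounds also improve: the rank may be $o(d)$ instead of $o(d^{1/3})$, where $d$ is the larger dimension.
\end{abstract}

\section{Introduction}

The singular subspaces of a low-rank matrix observed in noise are usually estimated by those of the data. The bounds of \citet{DK} and \citet{Wedin} give the size of the error, but a confidence region requires its distribution. In high dimensions the mean of the squared error is much larger than its standard deviation, so the mean has to be known very accurately.

For fixed rank and proportional dimensions, \citet{BGN} found the limiting overlaps of the singular vectors. \citet{BDW} derived their fluctuations from an isotropic local law, assuming that the scaled singular values are bounded and separated. \citet{Xia} proved a normal approximation for Gaussian noise that allows growing rank, repeated or unbounded singular values, and any aspect ratio. We know of no other proof in this generality.

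Xia's proof expands the empirical projector in a power series and estimates the mean of each term. The terms are classified by parity and reduced to a rank-one model, and their mixed moments are factorized. The resulting moments are compared with those of the Marchenko--Pastur law through the convergence rate of \citet{GT}. They are then summed by generating functions and binomial identities. The purpose of this paper is to prove the theorem without any of these steps.

Let $M=U\Lambda V^\T\in\RR^{d_1\times d_2}$, where $U=(u_1,\dots,u_r)$ and $V=(v_1,\dots,v_r)$ have orthonormal columns, $\Lambda={\rm diag}(\lambda_1,\dots,\lambda_r)$ and $\lambda_1\ge\dots\ge\lambda_r>0$. One observes $M+Z$, where $Z$ has independent $\mathcal N(0,1)$ entries. If $\hat U,\hat V$ hold the $r$ leading singular vectors of $M+Z$, the squared projection distance is
\[
D=\|\hat U\hat U^\T-UU^\T\|_\F^2+\|\hat V\hat V^\T-VV^\T\|_\F^2 .
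\]
We write $d=\max\{d_1,d_2\}$, $n_i=d_i-r$, $d_\star=n_1+n_2$, and
\[
\sigma=\sqrt{8d_\star}\,\|\Lambda^{-2}\|_\F,\qquad
\nu=\|\Lambda^{-1}\|_\F^2,\qquad
r_0=\frac{\nu^2}{\|\Lambda^{-2}\|_\F^2}\in[1,r],\qquad
\eps=\frac{\sqrt{rd}}{\lambda_r}.
\]
The Kolmogorov distance from a random variable $\xi$ to $\mathcal N(0,1)$ is $\Delta(\xi)=\sup_x|\PP(\xi\le x)-\Phi(x)|$. The symbol $\|\cdot\|$ is the operator or Euclidean norm, and $C\ge1$ is an absolute constant that may change from line to line.

The main result is Theorem~\ref{thm:main}, which contains Theorem~4 of \citet{Xia}. The other four theorems of that paper are obtained along the way. The parts of the proof, and their sources, are as follows.
\begin{enumerate}
\item The series for the projector is derived by integrating around the eigenvalue $0$ rather than around the nonzero eigenvalues. There is then only one pole, and multiplicities play no role. This is the classical computation of \citet[Section~II.2.1]{Kato}.

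\item The distance is split into a quadratic form and a Lipschitz remainder, following \citet{KL} and \citet{Xia}. We bound the remainder inside the contour integral, which removes the rank from the estimate.

\item The mean is computed without expanding in the noise. We shift the spectral parameter by an explicit diagonal matrix and show that the expected resolvent of the data is then close to the resolvent of the signal itself (Lemma~\ref{lem:resolvent}). The bias becomes the integral of a rational function.

The tools here are known. Integration by parts combined with concentration is a standard way to study resolvents \citep{HT,PS}; see \citet{Cap} for outlier eigenvectors. The closest earlier work is \citet{VLM}, who integrate around the noise eigenvalues and use a change of variable due to \citet{DS}. They obtain consistent subspace estimators for complex noise, proportional dimensions and bounded scaled signals. Our shift is an explicit approximate inverse of that change of variable. What we add is the observation that, if the shift is made at the outset, the error satisfies a linear inequality that is accurate enough for the central limit theorem, and no limiting spectral law has to be introduced.
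\end{enumerate}

Section~\ref{sec:series} states the series, and Section~\ref{sec:normal} the normal approximation around the mean. Section~\ref{sec:bias} treats the bias. The main theorem is in Section~\ref{sec:main}, and confidence regions are in Section~\ref{sec:CR}. Section~\ref{sec:proofs} contains the proofs. The appendix gives a refinement that the theorems do not use.

\section{Series representation of spectral projectors}\label{sec:series}

Let $A=\sum_{j=1}^m\mu_j\theta_j\theta_j^\T$ be a real symmetric matrix, with orthonormal $\theta_j$ and $\mu=\min_j|\mu_j|>0$. Put $R(z)=(zI-A)^{-1}$ and
\[
\Pi=\sum_j\theta_j\theta_j^\T,\qquad P^{0}=I-\Pi,\qquad P^{-s}=\sum_j\mu_j^{-s}\theta_j\theta_j^\T\quad(s\ge1).
\]
For a real symmetric $X$, let $\hat\Pi$ be the spectral projector of $A+X$ for its $m$ eigenvalues of largest modulus.

\begin{theorem}\label{thm:series}
If $\|X\|<\mu/2$, then $\hat\Pi-\Pi=\sum_{k\ge1}\mathcal S_k(X)$, where
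\begin{equation}\label{eq:S}
\mathcal S_k(X)=-\frac1{2\pi i}\oint_{|z|=\mu/2}R(XR)^k\,dz
=\sum_{s_1+\dots+s_{k+1}=k}(-1)^{1+\tau(\mathbf s)}P^{-s_1}XP^{-s_2}\cdots XP^{-s_{k+1}} .
\end{equation}
Here the $s_i$ are nonnegative integers and $\tau(\mathbf s)$ counts the positive ones.
\end{theorem}

\section{Normal approximation around the mean}\label{sec:normal}

For a deterministic $W\in\RR^{d_1\times d_2}$, let $D(W)$ be the distance computed from $M+W$, so that $D=D(Z)$. From now on
\[
A=\begin{pmatrix}0&M\\M^\T&0\end{pmatrix},\qquad
X=X(W)=\begin{pmatrix}0&W\\W^\T&0\end{pmatrix}.
\]
The nonzero eigenvalues of $A$ are $\pm\lambda_j$, with eigenvectors $\theta_{\pm j}=(u_j^\T,\pm v_j^\T)^\T/\sqrt2$. Thus $\Pi={\rm diag}(UU^\T,VV^\T)$, and similarly for $\hat\Pi$, which gives $D(W)=-2\tr(\Pi(\hat\Pi-\Pi))$. Define
\[
L(W)=2\|P^0XP^{-1}\|_\F^2,\qquad f(W)=D(W)-L(W).
\]
Only the terms of \eqref{eq:S} with $s_1,s_{k+1}\ge1$ contribute to $\tr(\Pi\mathcal S_k)$. There is no such term for $k=1$, and the single one for $k=2$ produces $L$. Hence, for $\|W\|<\lambda_r/2$,
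\begin{equation}\label{eq:f}
f(W)=\frac1{\pi i}\sum_{k\ge3}\oint_{|z|=\lambda_r/2}\tr\big(R\Pi R\cdot X(RX)^{k-1}\big)\,dz .
\end{equation}

\begin{theorem}\label{thm:mean}
Suppose that $d\ge3r$ and $\lambda_r\ge16\sqrt d$. For every $s\ge1$,
\[
\Delta\Big(\frac{D-\EE D}{\sigma}\Big)\le C\frac{\sqrt{sd}}{\lambda_r}+e^{-s}+\frac C{\sqrt d}.
\]
\end{theorem}

\begin{remark}
Put $\kappa=\sqrt r/(\lambda_r^2\|\Lambda^{-2}\|_\F)$. Theorem~2 of \citet{Xia} has the bound $C\sqrt s\,\kappa\eps+e^{-s}+Cr_0^{3/2}/\sqrt d+e^{-cd}$, with an absolute $c>0$. It follows from Theorem~\ref{thm:mean}, because $\kappa,r,r_0\ge1$.
\end{remark}

\section{Computing the bias}\label{sec:bias}

Let $\bar Z$ be the point nearest to $Z$, in Frobenius norm, of the convex set $\mathcal B=\{W:\|W\|\le3\sqrt d\}$. With $X=X(\bar Z)$ and $\omega\in\mathbb C$, define
\[
N=\begin{pmatrix}n_2I_{d_1}&0\\0&n_1I_{d_2}\end{pmatrix},\qquad
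G=\Big(\omega I+\frac N\omega-A-X\Big)^{-1},\qquad R=(\omega I-A)^{-1}.
\]
The key lemma says that the shift $N/\omega$ cancels the average effect of the noise.

\begin{lemma}[Shifted resolvent]\label{lem:resolvent}
If $\lambda_r\ge16\sqrt d$ and $|\omega|=8\sqrt d$, then $G$ exists and, for every $h\in\RR^{d_1+d_2}$,
\[
|h^\T(\EE G-R)h|\le C\,\frac{1+d\nu}{\sqrt d}\,\|Rh\|^2 .
\]
\end{lemma}

Xia's bias correction of order $k\ge1$ is
\[
B_k=2d_\star\nu-2(n_1-n_2)\sum_{m=2}^k(-1)^m\big(n_1^{m-1}-n_2^{m-1}\big)\|\Lambda^{-m}\|_\F^2 .
\]
The term of index $m$ contributes at most $2d\nu(d/\lambda_r^2)^{m-1}$ in modulus. When $\lambda_r\ge16\sqrt d$, summing the geometric series gives
\begin{equation}\label{eq:B}
B_\infty=2\sum_{j=1}^r\Big(\frac{d_\star}{\lambda_j^2}+\frac{n_1-n_2}{\lambda_j^2+n_1}+\frac{n_2-n_1}{\lambda_j^2+n_2}\Big),
\qquad |B_\infty-B_k|\le4d\nu\Big(\frac d{\lambda_r^2}\Big)^k .
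\end{equation}
Integrating Lemma~\ref{lem:resolvent} over $\omega$ produces $B_\infty$ directly.

\begin{lemma}[Bias to all orders]\label{lem:bias}
If $\lambda_r\ge16\sqrt d$, then $|\EE D-B_\infty|\le C\nu(1+d\nu)$.
\end{lemma}

\section{Normal approximation with explicit centering}\label{sec:main}

\begin{theorem}[CLT with bias correction of any order]\label{thm:main}
Suppose that $d\ge3r$ and $\lambda_r\ge16\sqrt d$. For every $k\in\{1,2,\dots,\infty\}$ and $s\ge1$,
\begin{equation}\label{eq:main}
\Delta\Big(\frac{D-B_k}{\sigma}\Big)\le C\frac{\sqrt{sd}}{\lambda_r}+e^{-s}
+C\sqrt{\frac{r_0}{d}}\,\Big[1+d\nu+d\Big(\frac d{\lambda_r^2}\Big)^k\Big].
\end{equation}
\end{theorem}

Theorem~4 of \citet{Xia} assumes $d\ge3r$, $\lambda_r\ge C\sqrt d$ and $k\ge3$. It bounds the same quantity by
\begin{equation}\label{eq:Xia}
C\kappa\sqrt\eps+e^{-1/\eps}+C\frac{r_0^{3/2}}{\sqrt d}+C\frac{r^2\sqrt d}{\lambda_r^2}
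+Cr\sqrt d\Big(\frac{Cd}{\lambda_r^2}\Big)^k+C\frac{r^2d^2}{\lambda_r^4}+e^{-cd}.
\end{equation}
This bound is trivial if $\eps>1$. Otherwise take $s=1/\eps$. Since $1\le r_0\le r$ and $\nu\le r/\lambda_r^2$, the five terms of \eqref{eq:main} are bounded, in order, by the first five terms of \eqref{eq:Xia}. Thus Theorem~\ref{thm:main} implies Xia's theorem. For $k=1$ the fourth and fifth terms are at most $Crd^{3/2}/\lambda_r^2$, which gives Theorem~3 of that paper.

If $k\ge\log d$, the bracket in \eqref{eq:main} is at most $2+\eps^2$. The same choice of $s$ then gives
\begin{equation}\label{eq:clean}
\Delta\Big(\frac{D-B_k}{\sigma}\Big)\le C\sqrt\eps+C\sqrt{r_0/d}.
\end{equation}
So $(D-B_k)/\sigma$ is asymptotically standard normal whenever $\sqrt{rd}/\lambda_r\to0$ and $r/d\to0$.

\begin{remark}\label{rem:sharp}
The appendix sharpens Lemma~\ref{lem:bias} to $|\EE D-B_\infty|\le Cd\nu^2$. By \eqref{eq:B}, this yields $|\EE D-B_k|\le Cr^2d/\lambda_r^4+4r(d/\lambda_r^2)^{k+1}$, which contains the approximations of $\EE D$ in Lemmas~1--3 of \citet{Xia}. The estimates for individual terms of the series in those lemmas are not needed here, and we do not prove them.
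\end{remark}

\section{Confidence regions}\label{sec:CR}

Fix $\alpha\in(0,1)$, and take $k=\lceil\log d\rceil$ or $k=\infty$. Let $\mathcal M_\alpha$ be the set of pairs $(U',V')\in\RR^{d_1\times r}\times\RR^{d_2\times r}$ with orthonormal columns such that
\[
\Big|\,\|\hat U\hat U^\T-U'U'^\T\|_\F^2+\|\hat V\hat V^\T-V'V'^\T\|_\F^2-B_k\Big|\le\sigma\,\Phi^{-1}(1-\alpha/2).
\]
As in Theorem~5 of \citet{Xia}, which the next statement implies, $\Lambda$ is treated as known.

\begin{theorem}\label{thm:CR}
If $d\ge3r$ and $\lambda_r\ge16\sqrt d$, then
$\big|\PP\big((U,V)\in\mathcal M_\alpha\big)-(1-\alpha)\big|\le C\sqrt\eps+C\sqrt{r_0/d}$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Standard facts and truncation}

We use Weyl's inequality, Cauchy's formula and four textbook facts. Lipschitz constants refer to the Frobenius norm.
\begin{enumerate}
\item[(F1)] $\PP(\|Z\|\ge2\sqrt d+t)\le e^{-t^2/2}$ for $t\ge0$ \citep[Theorem~II.13]{DSz}.
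\item[(F2)] If $g$ is real and $\ell$-Lipschitz, then $\PP(|g(Z)-\EE g(Z)|>t)\le2e^{-t^2/(2\ell^2)}$ \citep[Theorem~5.6]{BLM}. Hence $\EE|g(Z)-\EE g(Z)|\le C\ell$, also for complex $g$.
\item[(F3)] If $g$ is Lipschitz, integration by parts gives $\EE[Z_{ab}\,g(Z)]=\EE[\partial_{ab}g(Z)]$.
\item[(F4)] If the $\xi_i$ are independent and centered, with $\sum\EE\xi_i^2=1$, then $\Delta(\sum\xi_i)\le C\sum\EE|\xi_i|^3$. This is the Berry--Esseen theorem \citep[Section~XVI.5]{Feller}.
\end{enumerate}
Since $\Phi$ is $1$-Lipschitz, any random variables $\xi,\eta$ and any $a\ge0$ satisfy
\begin{equation}\label{eq:shift}
\Delta(\xi+\eta)\le\Delta(\xi)+a+\PP(|\eta|>a).
\end{equation}

The map $Z\mapsto\bar Z$ is the projection onto a closed convex set, so it is $1$-Lipschitz. It satisfies $\|\bar Z\|\le\|Z\|$, and it is the identity on the open set $\mathcal E=\{\|Z\|<3\sqrt d\}$. By (F1) and the Cauchy--Schwarz inequality,
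\begin{equation}\label{eq:tail}
\EE\big[\|Z\|^q\mathbf 1_{\mathcal E^c}\big]\le Cd^{q/2}e^{-d/4}\le Cd^{-2}\qquad(0\le q\le4).
\end{equation}
For any $W$, Weyl's inequality gives $\|(I-\hat U\hat U^\T)(M+W)\|\le\|W\|$. Since $\lambda_ju_j=(M+W)v_j-Wv_j$, it follows that $\|(I-\hat U\hat U^\T)u_j\|\le2\|W\|/\lambda_j$. Moreover,
\begin{equation}\label{eq:overlap}
\|\hat U\hat U^\T-UU^\T\|_\F^2=2\sum_{j=1}^ru_j^\T(I-\hat U\hat U^\T)u_j .
\end{equation}
The same holds for $V$, so $D(W)\le16\nu\|W\|^2$. Also $L(W)\le4\nu\|W\|^2$. Therefore \eqref{eq:tail} gives
\begin{equation}\label{eq:trunc}
|\EE D(Z)-\EE D(\bar Z)|+|\EE L(Z)-\EE L(\bar Z)|\le C\nu d^{-2}.
\end{equation}
Finally, if $d\ge3r$, then $d_\star\ge2d/3$, and so
\begin{equation}\label{eq:sigma}
\sigma\ge\sqrt d\,\|\Lambda^{-2}\|_\F,\qquad \nu/\sigma\le\sqrt{r_0/d}\le1 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:series}}

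By Weyl's inequality, $m$ eigenvalues of $A+X$ lie outside the circle $|z|=\mu/2$ and the others lie inside. On the circle $\|XR\|\le2\|X\|/\mu<1$, so
\[
I-\hat\Pi=\frac1{2\pi i}\oint(zI-A-X)^{-1}dz=\sum_{k\ge0}\frac1{2\pi i}\oint R(XR)^k\,dz .
\]
The term $k=0$ is $I-\Pi$. In the other terms insert the Laurent series $R(z)=z^{-1}P^0-\sum_{s\ge1}z^{s-1}P^{-s}$, valid for $0<|z|<\mu$. The product $P^{-s_1}X\cdots XP^{-s_{k+1}}$ appears with the factor $(-1)^{\tau(\mathbf s)}z^{s_1+\dots+s_{k+1}-k-1}$. Taking the coefficient of $z^{-1}$ gives \eqref{eq:S}. \qed

\subsection{Proof of Theorem~\ref{thm:mean}}

\paragraph{The quadratic term.} Complete $U$ and $V$ to orthogonal matrices $(U,U_\perp)$ and $(V,V_\perp)$. Then
\[
L(Z)=2\sum_{j=1}^r\lambda_j^{-2}\big(\|U_\perp^\T Zv_j\|^2+\|V_\perp^\T Z^\T u_j\|^2\big)
=2\sum_{j=1}^r\sum_{i=1}^{d_\star}\lambda_j^{-2}\xi_{ij}^2 ,
\]
where the $\xi_{ij}$ are distinct entries of the standard Gaussian matrix $(U,U_\perp)^\T Z(V,V_\perp)$. So $L(Z)$ has mean $B_1$ and variance $\sigma^2$. By (F4),
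\[
\Delta\Big(\frac{L(Z)-B_1}\sigma\Big)\le \frac{Cd_\star\sum_j\lambda_j^{-6}}{\sigma^3}\le\frac C{\sqrt d}.
\]

\paragraph{The remainder.} On $|z|=\lambda_r/2$ we have $|z\pm\lambda_j|\ge\lambda_j/2$. Hence $\|R\|\le2/\lambda_r$ and $\|R\Pi R\|_\F\le4\sqrt2\,\|\Lambda^{-2}\|_\F$. Changing one factor $X$ at a time shows that $W\mapsto X(RX)^{k-1}$ is Lipschitz on $\mathcal B$ with constant $\sqrt2\,k(6\sqrt d/\lambda_r)^{k-1}$. By \eqref{eq:f}, the Cauchy--Schwarz inequality and \eqref{eq:sigma}, $f$ is Lipschitz on $\mathcal B$ with constant
\[
\ell=8\lambda_r\|\Lambda^{-2}\|_\F\sum_{k\ge3}k\Big(\frac{6\sqrt d}{\lambda_r}\Big)^{k-1}\le C\sigma\frac{\sqrt d}{\lambda_r}.
\]
By (F2), $|f(\bar Z)-\EE f(\bar Z)|\le2\ell\sqrt s$ outside an event of probability at most $2e^{-2s}\le e^{-s}$. Also $f(Z)=f(\bar Z)$ outside an event of probability at most $e^{-d/2}$, and $|\EE f(Z)-\EE f(\bar Z)|\le C\sigma d^{-2}$ by \eqref{eq:trunc} and \eqref{eq:sigma}. Now apply \eqref{eq:shift} with $\xi=(L(Z)-B_1)/\sigma$ and $\eta=(f(Z)-\EE f(Z))/\sigma$. \qed

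\subsection{Proof of Lemma~\ref{lem:resolvent}}

Subscripts $1,2$ on $G$ and $R$ refer to the blocks of sizes $d_1,d_2$, and we put $g_i=\tr G_{ii}$. The eigen-decomposition of $A$ gives $\|R\|\le1/(8\sqrt d)$ and
\begin{equation}\label{eq:R11}
R_{11}=\frac{I-UU^\T}{\omega}+\sum_{j=1}^r\frac{\omega}{\omega^2-\lambda_j^2}\,u_ju_j^\T ,
\end{equation}
with the same formula for $R_{22}$ in terms of $V$. Since $\|X-N/\omega\|\le4\sqrt d$, the matrix $G=(I-R(X-N/\omega))^{-1}R$ exists, and
\begin{equation}\label{eq:G}
\|Gh\|\le2\|Rh\|,\qquad \|G\|\le\frac1{4\sqrt d},\qquad G-R=R(X-N/\omega)G .
\end{equation}
Both $G$ and $R$ equal their transposes. For two values of $Z$ we have $G-G'=G(X-X')G'$. Hence, as functions of $Z$, the vector $Gh$ is $(\|Rh\|/\sqrt d)$-Lipschitz and each $g_i$ is $(1/\sqrt d)$-Lipschitz. The second claim uses $|g_i-g_i'|\le\sqrt d\,\|G-G'\|_\F$.

\paragraph{Integration by parts.} Index the entries of $Z$ by pairs $a\le d_1<b\le d_1+d_2$, so that $X(Z)=\sum_{a,b}Z_{ab}H_{ab}$ with $H_{ab}=e_ae_b^\T+e_be_a^\T$. On $\mathcal E$ we have $X=X(Z)$ and $\partial_{ab}G=GH_{ab}G$. Put
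\[
\Sigma=\sum_{a,b}H_{ab}GH_{ab}=\begin{pmatrix}g_2I_{d_1}&G_{12}\\G_{21}&g_1I_{d_2}\end{pmatrix}.
\]
By (F3), $\EE[X(Z)Gh]=\sum_{a,b}H_{ab}\,\EE[\partial_{ab}Gh]$, and therefore
\[
\EE[(X-\Sigma)Gh]=\EE\Big[(X-X(Z))Gh+\sum_{a,b}H_{ab}\big(\partial_{ab}G-GH_{ab}G\big)h\Big].
\]
The vector inside the last expectation vanishes on $\mathcal E$, and its norm is almost surely at most $(4\|Z\|+2d^{3/2})\|Rh\|$. By \eqref{eq:tail}, its mean has norm at most $C\|Rh\|/\sqrt d$. Let $\delta=\EE\|\Sigma-N/\omega\|$, which is finite because $G$ is bounded. Then \eqref{eq:G} gives
\begin{equation}\label{eq:self}
|h^\T(\EE G-R)h|=\big|(Rh)^\T\,\EE[(X-N/\omega)Gh]\big|\le\Big(2\delta+\frac C{\sqrt d}\Big)\|Rh\|^2 .
\end{equation}

\paragraph{A linear inequality for $\delta$.} Sum \eqref{eq:self} over the coordinate vectors of block $i$, and use $d\|R\|^2\le1/64$. This gives the first of the following bounds. The second is (F2), and the third follows from \eqref{eq:R11}:
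\[
|\EE g_i-\tr R_{ii}|\le\frac\delta{32}+\frac C{\sqrt d},\qquad
\EE|g_i-\EE g_i|\le\frac C{\sqrt d},\qquad
\Big|\tr R_{ii}-\frac{n_i}\omega\Big|\le C\sqrt d\,\nu .
\]
From the form of $\Sigma$ and $N$,
\[
\delta\le\EE\Big|g_1-\frac{n_1}\omega\Big|+\EE\Big|g_2-\frac{n_2}\omega\Big|+\EE\|G\|
\le\frac\delta{16}+C\,\frac{1+d\nu}{\sqrt d}.
\]
So $\delta\le C(1+d\nu)/\sqrt d$, and \eqref{eq:self} is the claimed bound. \qed

\subsection{Proof of Lemma~\ref{lem:bias}}

By \eqref{eq:trunc}, it is enough to treat $\EE D(\bar Z)$. Let $\hat U,\hat V$ be computed from $Y=M+\bar Z$. Put
\[
x=\omega+\frac{n_2}\omega,\qquad y=\omega+\frac{n_1}\omega,\qquad
\zeta(\omega)=xy=\frac{(\omega^2+n_1)(\omega^2+n_2)}{\omega^2}.
\]
Block inversion gives $G_{11}=(xI-YY^\T/y)^{-1}$, that is, $(\zeta I-YY^\T)^{-1}=xG_{11}/\zeta$.

By Weyl's inequality, $r$ eigenvalues of $YY^\T$ are at least $169d$ and the others are at most $9d$. On the circle $|\omega|=8\sqrt d$ we have $|\omega^2|=64d$ and $|\zeta-\omega^2|\le3d$. So $\zeta$ winds twice around each small eigenvalue and does not wind around the large ones. Consequently
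\[
\frac1{2\pi i}\oint(\zeta I-YY^\T)^{-1}\zeta'\,d\omega=2(I-\hat U\hat U^\T),
\]
and \eqref{eq:overlap} gives
\begin{equation}\label{eq:contour}
\EE\|\hat U\hat U^\T-UU^\T\|_\F^2=\sum_{j=1}^r\frac1{2\pi i}\oint x\,u_j^\T(\EE G_{11})u_j\,\frac{\zeta'}{\zeta}\,d\omega,
\qquad
\frac{\zeta'}\zeta=\frac{2\omega}{\omega^2+n_1}+\frac{2\omega}{\omega^2+n_2}-\frac2\omega .
\end{equation}

Apply Lemma~\ref{lem:resolvent} to $h=(u_j^\T,0)^\T=(\theta_j+\theta_{-j})/\sqrt2$, for which $\|Rh\|\le2/\lambda_j$. The circle has length $16\pi\sqrt d$, and $|x\zeta'/\zeta|\le C$ on it. Replacing $\EE G_{11}$ by $R_{11}$ therefore changes the sum in \eqref{eq:contour} by at most $C\nu(1+d\nu)$. After the replacement, by \eqref{eq:R11}, the $j$th term is
\[
\frac1{2\pi i}\oint\frac{\omega^2+n_2}{\omega^2-\lambda_j^2}
\Big(\frac{2\omega}{\omega^2+n_1}+\frac{2\omega}{\omega^2+n_2}-\frac2\omega\Big)d\omega
=\frac{2(n_1-n_2)}{\lambda_j^2+n_1}+0+\frac{2n_2}{\lambda_j^2},
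\]
because $\pm\lambda_j$ lie outside the circle and the other poles lie inside. The same argument applies to $V$, with $n_1$ and $n_2$ exchanged. The two sums add up to $B_\infty$ in \eqref{eq:B}. \qed

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:CR}}

Lemma~\ref{lem:bias}, \eqref{eq:B} and \eqref{eq:sigma} give
\[
\frac{|\EE D-B_k|}\sigma\le C\sqrt{\frac{r_0}d}\,\Big[1+d\nu+d\Big(\frac d{\lambda_r^2}\Big)^k\Big].
\]
Theorem~\ref{thm:main} now follows from Theorem~\ref{thm:mean} and \eqref{eq:shift}. The event in Theorem~\ref{thm:CR} is $|D-B_k|/\sigma\le\Phi^{-1}(1-\alpha/2)$. Its probability is within $2\Delta((D-B_k)/\sigma)$ of $1-\alpha$, and \eqref{eq:clean} applies. \qed

\appendix
\section{Proof of the bound in Remark~\ref{rem:sharp}}

Assume $\lambda_r\ge16\sqrt d$. We remove the term $C\nu$ from Lemma~\ref{lem:bias} by the maximum principle. First, for every $W$,
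\begin{equation}\label{eq:even}
|f(W)+f(-W)|\le C\nu\|W\|^4/\lambda_r^2\le C\nu^2\|W\|^4 .
\end{equation}
For $\|W\|\le\lambda_r/4$ this follows from \eqref{eq:f}, because the odd terms cancel and $R\Pi R$ has nuclear norm at most $8\nu$. For larger $W$ it follows from $|f(W)|\le16\nu\|W\|^2$. Both $Z$ and $\bar Z$ are symmetrically distributed, so \eqref{eq:even} and \eqref{eq:tail} give $|\EE f(Z)-\EE f(\bar Z)|\le C\nu^2$.

The proof of Lemma~\ref{lem:resolvent} does not use that the $\lambda_j$ are real. It holds for complex $\lambda_j$ with $|\lambda_j|\ge16\sqrt d$, if $\nu$ is read as $\sum_j|\lambda_j|^{-2}$. Let $T=\lambda_r/(16\sqrt d)\ge1$. For complex $t$ with $0<|t|\le T$, replace $\Lambda$ by $\Lambda/t$. Let $F(t)$ be the sum in \eqref{eq:contour} with $\EE G_{11}-R_{11}$ in place of $\EE G_{11}$, plus its analogue for $V$. Then $F$ is holomorphic for $0<|t|<T$ and continuous up to $|t|=T$, and Lemma~\ref{lem:resolvent} gives
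\[
|F(t)|\le C\big(|t|^2\nu+|t|^4d\nu^2\big).
\]
In particular, $F$ extends holomorphically to $t=0$.

For real $t\in(0,T]$, the matrices $M/t+\bar Z$ and $M+t\bar Z$ have the same singular vectors. The proof of Lemma~\ref{lem:bias} therefore shows that $F(t)=\EE D(t\bar Z)-B_\infty(\Lambda/t)$. As $t\downarrow0$, \eqref{eq:even} gives $\EE D(t\bar Z)=t^2\EE L(\bar Z)+O(t^4)$, and \eqref{eq:B} gives $B_\infty(\Lambda/t)=t^2\EE L(Z)+O(t^4)$. Put $\beta=\EE L(\bar Z)-\EE L(Z)$, so that $|\beta|\le C\nu$ by \eqref{eq:trunc}. Then $t^{-4}(F(t)-\beta t^2)$ is holomorphic in the disc $|t|<T$. The maximum principle yields
\[
|F(1)-\beta|\le C\big(\nu T^{-2}+d\nu^2\big)\le Cd\nu^2 .
\]
Since $\EE D-B_\infty=F(1)-\beta+\EE f(Z)-\EE f(\bar Z)$, we conclude that $|\EE D-B_\infty|\le Cd\nu^2$. \qed

\end{document}
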